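\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\PI}{\mathbf{\Pi}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{\hfill$\Box$\par\end{trivlist}}

\begin{document}

\title{On Order Estimators for Markov and Hidden Markov\\
  Random Fields Based on Universal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  D\k{e}bowski proved in 2020 that comparing the maximum likelihood of
  a string with the length of any universal code gives a strongly
  consistent estimator of the Markov order of a stationary ergodic
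  process. We extend this theorem from Markov chains to every sequence
  of finite-alphabet, translation-invariant graphical models on
  $\ZZ^d$, with or without hidden variables. In particular, the range
  of a Markov field and the number of states of a hidden Markov field
  are estimated consistently for all stationary ergodic fields, the
  limit being infinite if no model fits. We assume no positivity,
  mixing, identifiability, or prior bound on the order. The proof
  rests on a variational principle for these models, which for
  $d\ge 2$ need not be Gibbsian or have finitely many parameters. We
  also show that the range estimated from $N$ sites is asymptotically
  at most $(h^{-1}\log N)^{1/d}$, where $h$ is the entropy rate.
  Finally, for block codes and upper decoupled sources, the
  probability of underestimation has the best exponent available to a
  consistent estimator.
\end{abstract}

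\section{Introduction}
\label{secIntro}

Let $\XX$ be an alphabet of $D$ symbols, $2\le D<\infty$, let
$d\ge 1$, and let $K_n:=\{1,\dots,n\}^d$. For a probability measure
$P$ on $\XX^{\ZZ^d}$ with coordinates $X_t$ and for a finite
$\Lambda\subset\ZZ^d$, we write $x_\Lambda=(x_t)_{t\in\Lambda}$ and
$P(x_\Lambda):=P(X_\Lambda=x_\Lambda)$. Logarithms are binary. A
stationary measure is a \emph{Markov field of range $r$} if, for each
finite $A\subset\ZZ^d$, the conditional law of $X_A$ given all other
symbols depends only on those within maximum-norm distance $r$ of
$A$. Patterns of probability zero are allowed. Given classes
$\CC_0,\CC_1,\dots$ of stationary measures, the order of $P$ is
\begin{align}
  \label{Order}
  M^P:=\inf\{k\ge 0: P\in\CC_k\},\qquad \inf\emptyset:=\infty.
\end{align}
If $d=1$ and $\CC_k$ consists of the Markov fields of range $k$, this
is the usual Markov order, as we recall in Section~\ref{secBounds}.

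In that case, building on \cite{MGZ89,RyabkoAstola06}, D\k{e}bowski
\cite{Debowski20} studied the estimator
\begin{align}
  \label{OneDim}
  \MM(x_1^n):=\min\{k\ge 0:(n-k)h_k(x_1^n)\le\HH(x_1^n)\},
\end{align}
where $h_k(x_1^n)$ is the empirical conditional entropy of order $k$
and $\HH$ is the length of a universal code. He named it the universal
Markov order. His main result \cite[Theorem 4]{Debowski20} is that
$\MM(X_1^n)\to M^P$ almost surely, for every universal code and every
stationary ergodic $P$. Our aim is to show that this statement needs
neither one-dimensional time nor fully observed variables.

Much else is known for $d=1$. The Markov order can be estimated by BIC
without a prior bound \cite{CsiszarShields00}, and by another method
over countable alphabets \cite{MorvaiWeiss05}. Codes have been used to
estimate the number of hidden states
\cite{ZivMerhav92,Kieffer93,GassiatBoucheron03,Debowski21}, and a
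bound on that number can be tested against all ergodic alternatives
\cite[Section 5.6.2]{Ryabko19}. Optimal error exponents for Markov and
hidden Markov chains appear in
\cite{FLN96,GassiatBoucheron03,FuhPang}.

For $d\ge 2$, the closest result we know is due to Csisz\'ar and
Talata \cite{CsiszarTalata06}, see also
\cite{JiSeymour96,LocherbachOrlandi}. They estimate the neighborhood
of a Markov field consistently by penalized pseudo-likelihood. They
do not need stationarity, but they assume that the field is Markov,
fully observed, and strictly positive. For partially observed Gibbs
fields, there is a consistency theorem for parameter estimation
\cite{CometsGidas92} and there are approximate criteria of model
choice \cite{StoehrMarinPudlo16}. We know of no published consistency
theorem for the order of general hidden Markov fields, or of Markov
fields with forbidden patterns.

Forbidden patterns cause two difficulties. Firstly, the single-site
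conditional laws used in the pseudo-likelihood no longer determine the
order. For instance, take a non-Markov process, replace each symbol
$a$ by two symbols $(a,0)(a,1)$, and shift at random. Each symbol is
then a function of its two neighbors, yet the order is infinite.
Secondly, Chandgotia and Meyerovitch \cite{ChandgotiaMeyerovitch16}
showed that stationary Markov fields on $\ZZ^2$ need not be Gibbs for
any invariant finite-range interaction, and that their conditional
laws cannot in general be described by finitely many parameters. So
there is no parameter count for a penalty and no evident substitute
for $h_k(x_1^n)$.

Nevertheless, the comparison with a code remains valid. One of the
estimators covered by our results is
\begin{align}
  \label{Example}
  \MM(x_{K_n}):=\inf\Big\{k\ge 0:
  -\log\max_{P\in\CC_k}P(x_{K_n})\le\HH(x_{K_n})\Big\}.
\end{align}
Others replace the maximum likelihood by a computable quantity. The
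results are arranged as follows.
\begin{itemize}
\item Section~\ref{secOrder} contains the main result,
  Theorem~\ref{theoConsistency}. Let each $\CC_k$ be given by an
  arbitrary translation-invariant graphical model with finite
  alphabets and any finite number of hidden layers. Then
  $\MM(X_{K_n})\to M^P$ almost surely, for every universal code and
  every stationary ergodic field. The main step is
  Theorem~\ref{theoVariational}, which shows that the best fit from a
  model attains the entropy rate of an ergodic field only if the field
  belongs to the model.
\item In Section~\ref{secBounds}, we check that \cite[Theorem
  4]{Debowski20} is a special case of Theorem~\ref{theoConsistency}.
  We also extend the logarithmic bound of \cite[Theorem
  8]{Debowski20} to all dimensions.
\item In Section~\ref{secExponent}, we find the exact exponent of
  underestimation and show that no consistent estimator has a larger
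  one. This requires a mild condition on the code and a decoupling
  condition on the source. For $d=1$, it sharpens the conclusion of
  \cite{Debowski20} for estimator (\ref{OneDim}) itself.
\end{itemize}

Our results concern what can be estimated, and we make no claim of
practical efficiency. It would be interesting to know whether they
persist for fast approximations of the likelihood, such as that of
\cite{StoehrMarinPudlo16}.

\section{Universal Markov orders of random fields}
\label{secOrder}

We begin with empirical distributions and the standard facts that we
need. We write $H$ for the Shannon entropy, $\KL$ for the
Kullback-Leibler divergence, and $P_n$ for the marginal of $P$ on
$K_n$. Patterns that differ by a translation are identified.

Let $x$ be a pattern on $K_n$ over a finite alphabet. For $m\le n$,
put $T_{n,m}:=\{0,\dots,n-m\}^d$, and let $\tau^x_m$ be the empirical
distribution of the blocks $x_{K_m+t}$, $t\in T_{n,m}$. The set
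$T_{n,m}$ splits into $m^d$ \emph{residue classes} modulo $m$. Within
one class the cubes $K_m+t$ are disjoint. Let $e(x)$ be the stationary
measure obtained by extending $x$ periodically and shifting it by a
uniformly random element of $K_n$. In total variation distance,
\begin{align}
  \label{Periodic}
  \|e(x)_m-\tau^x_m\|\le dm/n.
\end{align}

The stationary measures form a compact metrizable space in the weak
topology. By the ergodic theorem \cite[Chapter 14]{Georgii11}, under
any stationary $R$, the measures $e(X_{K_n})$ converge almost surely
to a random ergodic measure. Its law $W^R$ is the ergodic
decomposition of $R$, and it is the point mass at $R$ if $R$ is
ergodic. The entropy rate $h^R:=\lim_n H(R_n)/n^d$ exists, and
\cite[Chapters 14 and 15]{Georgii11}
\begin{align}
  \label{Affine}
  R=\int S\,W^R(dS),\qquad h^R=\int h^S\,W^R(dS).
\end{align}

We can now describe the classes $\CC_k$.
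\begin{definition}
  A \emph{model} consists of a finite set of layers $J\ni 0$, finite
  nonempty alphabets $\YY_j$ for $j\in J$ with $\YY_0=\XX$, and a
  locally finite undirected graph on $\ZZ^d\times J$ that is invariant
  under translations of $\ZZ^d$. Put $\YY:=\prod_j\YY_j$, so that an
  element of $\YY^{\ZZ^d}$ assigns a symbol to each vertex. For a set
  $A$ of vertices, let $\partial A$ be the set of its neighbors
  outside $A$ and let $\bar A:=A\cup\partial A$. A stationary measure
  $Q$ on $\YY^{\ZZ^d}$ is \emph{Markov} if the conditional mutual
  information satisfies
  \begin{align}
    \label{Markov}
    I_Q(Y_A;Y_{B\setminus\bar A}\mid Y_{\partial A})=0
    \quad\text{for all finite $A$ and $B$ with $\bar A\subset B$}.
  \end{align}
  The \emph{class} $\CC$ of the model is the set of laws of layer $0$
  under Markov measures.
\end{definition}
Conditions (\ref{Markov}) are closed, so $\CC$ is compact. Two
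examples are of most interest.
\begin{itemize}
\item In the \emph{range-$r$ model}, $J=\{0\}$ and distinct sites at
  distance at most $r$ are adjacent. The class consists of the Markov
  fields of range $r$.
\item In the \emph{hidden $(s,r)$ model}, $J=\{0,1\}$ and
  $|\YY_1|=s$. Layer $1$ has the edges of the range-$r$ model, and
  $(t,0)$ is adjacent only to $(t,1)$. The class consists of the
  outputs of memoryless channels whose input is a Markov field of
  range $r$ over $s$ symbols.
\end{itemize}
From now on, $\CC_0,\CC_1,\dots$ are the classes of an arbitrary
sequence of models, not necessarily nested. Thus $M^P$ may be the
least range, the least number of hidden states for a given range, or
the first adequate pair $(s,r)$ in a list of all pairs. Up to
Theorem~\ref{theoVariational}, we work with the $k$-th model for a
fixed $k$.

It is convenient to maximize the likelihood over distributions that
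satisfy the Markov property only inside the observed window.
\begin{definition}
  Let $\Lambda\subset\ZZ^d$ be finite. A distribution $q$ on
  $\YY^\Lambda$ is \emph{admissible} if there are stochastic kernels
  $\gamma_A$, with $\gamma_{A+t}=\gamma_A$ for all $t\in\ZZ^d$, such
  that
  \begin{align}
    \label{Admissible}
    q(y)=q(y_{(\Lambda\times J)\setminus A})\,
    \gamma_A(y_A|y_{\partial A})
  \end{align}
  for all $y\in\YY^\Lambda$ and all $A$ with
  $\bar A\subset\Lambda\times J$. For $x\in\XX^\Lambda$, let $q(x)$ be
  the probability that layer $0$ equals $x$, and put
  \begin{align}
    F_k(x):=-\log\max\{q(x): q\text{ admissible}\}.
  \end{align}
\end{definition}
Only finitely many kernels occur in (\ref{Admissible}). So the pairs
$(q,\gamma)$ form a compact set, defined by finitely many polynomial
conditions with integer coefficients. Hence the maximum is attained,
and it is computable by Tarski's decision procedure \cite{Tarski51}.

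Like the empirical entropy in \cite[Theorem 3]{Debowski20}, the
function $F_k$ is superadditive.
\begin{theorem}
  \label{theoSuper}
  We have $0\le F_k(x_\Lambda)\le|\Lambda|\log D$, and
  $F_k(x_\Lambda)\le-\log P(x_\Lambda)$ for all $P\in\CC_k$. If
  $\Lambda_1,\dots,\Lambda_l$ are disjoint subsets of $\Lambda$, then
  \begin{align}
    \label{Super}
    F_k(x_\Lambda)\ge\sum_{i=1}^l F_k(x_{\Lambda_i}).
  \end{align}
\end{theorem}
\begin{proof}
  The uniform distribution and the marginals of Markov measures are
  admissible, which gives the first two claims. Let $q$ attain
  $F_k(x_\Lambda)$, and let $E_i$ be the event that layer $0$ agrees
  with $x$ on $\Lambda_1\cup\dots\cup\Lambda_{i-1}$. Sum
  (\ref{Admissible}), for $\bar A\subset\Lambda_i\times J$, over the
  patterns on $\Lambda\setminus\Lambda_i$ that belong to $E_i$. This
  shows that the law of $Y_{\Lambda_i}$ given $E_i$ is admissible,
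  with the same kernels. Hence
  $q(x_\Lambda)\le\prod_i q(x_{\Lambda_i}|E_i)\le\prod_i
  2^{-F_k(x_{\Lambda_i})}$.
\end{proof}
Averaging (\ref{Super}) over the residue classes, we obtain for
$x\in\XX^{K_n}$ and $m\le n$
\begin{align}
  \label{Local}
  F_{k,m}(x):=\frac{1}{m^d}\sum_{t\in T_{n,m}}F_k(x_{K_m+t})\le F_k(x).
\end{align}
Taking expectations in (\ref{Local}) under a stationary $R$ and
letting $n\to\infty$, we see that
\begin{align}
  \label{Hk}
  h_k^R:=\sup_{m\ge 1}\frac{\E_R F_k(X_{K_m})}{m^d}
  =\lim_{n\to\infty}\frac{\E_R F_k(X_{K_n})}{n^d}.
\end{align}
This quantity will play the role of the conditional entropy of order
$k$.

The next estimate replaces the counting of parameters. For
$y\in\YY^{K_n}$, let $\ell(y)>0$ be the maximum of $q(y)$ over
admissible $q$. Then $Z_n:=\sum_y\ell(y)$ is the Shtarkov sum
\cite{Shtarkov87} of the model. We show that it is subexponential and
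that patterns whose blocks visibly violate (\ref{Markov}) contribute
exponentially little to it. The proof combines the method of types
with Besag's device of conditioning on the complement of a sublattice
\cite{Besag74}, which is also used in \cite{CsiszarTalata06}.
\begin{theorem}
  \label{theoShtarkov}
  We have $\log Z_n=o(n^d)$. Moreover, fix $p\ge 1$, put
  $B:=K_p\times J$, and let $\bar A\subset B$. For a distribution
  $\tau$ on $\YY^{K_p}$, write
  $I_{A,p}(\tau):=I_\tau(Y_A;Y_{B\setminus\bar A}\mid Y_{\partial
    A})$. Then, with $N_n:=(n-p+1)^d/p^d$,
  \begin{align}
    \label{Moment}
    \log\sum_{y\in\YY^{K_n}}\ell(y)\,2^{N_nI_{A,p}(\tau_p^y)}=o(n^d).
  \end{align}
\end{theorem}
\begin{proof}
  Let $n\ge 2p$. For each $y$, choose once and for all an admissible
  $q^y$ with $q^y(y)=\ell(y)$, and let $\gamma^y$ be its kernel for
  $A$. Define
  \begin{align}
    \Delta^y(\tau):=\sum_{z\in\YY^{K_p}}\tau(z)\log
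    \frac{\tau(z)}{\tau(z_{B\setminus A})\,\gamma^y(z_A|z_{\partial A})}.
  \end{align}
  This is the divergence between two linear functions of $\tau$, so it
  is convex in $\tau$. It exceeds $I_{A,p}(\tau)$ by the conditional
  divergence of $\tau(z_A|z_{\partial A})$ from $\gamma^y$. Thus
  \begin{align}
    \label{DeltaI}
    \Delta^y(\tau)\ge I_{A,p}(\tau)\ge 0.
  \end{align}

  Let $T$ be a residue class of $T_{n,p}$, and let $\tau_T^y$ be the
  empirical distribution of $y_{B+t}$, $t\in T$. Put
  $U:=(K_n\times J)\setminus\bigcup_{t\in T}(A+t)$, and note that $U$
  contains all the sets $(B\setminus A)+t$, $t\in T$. Identity
  (\ref{Admissible}) for $A+t$ can be summed over the symbols in any
  other sets $A+s$, $s\in T$, since these do not meet $\bar A+t$. By
  induction,
  \begin{align}
    \ell(y)=q^y(y_U)\prod_{t\in T}\gamma^y(y_{A+t}|y_{\partial A+t}).
  \end{align}
  Writing $\ell_U(y_U)$ for the maximum of $q(y_U)$ over admissible
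  $q$, we get
  \begin{align}
    \ell(y)\,2^{|T|\Delta^y(\tau_T^y)}
    \le\ell_U(y_U)\prod_{t\in T}\tau_T^y(y_{A+t}|y_{(B\setminus A)+t}).
  \end{align}
  The last product sums to at most $1$ over the patterns $y$ with
  given $y_U$ and given $\tau_T^y$. There are at most $(n^d+1)^b$
  values of $\tau_T^y$, where $b:=|\YY|^{p^d}$. Therefore
  \begin{align}
    \label{Types}
    \sum_y\ell(y)\,2^{|T|\Delta^y(\tau_T^y)}
    \le(n^d+1)^b\sum_{y_U}\ell_U(y_U).
  \end{align}
  We will use this inequality twice.

  First, let the integer $\rho$ bound the distance between the sites
  of adjacent vertices. Take $p>2\rho$,
  $A=\{\rho+1,\dots,p-\rho\}^d\times J$, and the class $T$ that
  contains $0$. Since $\Delta^y\ge 0$ and $\ell_U\le 1$, inequality
  (\ref{Types}) gives
  \begin{align}
    1\le Z_n\le(n^d+1)^b\,|\YY|^{n^d-\lfloor n/p\rfloor^d(p-2\rho)^d}.
  \end{align}
  Letting $n\to\infty$ and then $p\to\infty$ yields $\log Z_n=o(n^d)$.

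  Second, let $p$ and $A$ be arbitrary. The number $\ell_U(y_U)$ is at
  most the sum of $\ell$ over the extensions of $y_U$. So the right
  side of (\ref{Types}) is at most $(n^d+1)^bZ_n$. The kernel
  $\gamma^y$ is the same for all residue classes, so convexity and
  (\ref{DeltaI}) give
  \begin{align}
    \sum_T|T|\,\Delta^y(\tau_T^y)\ge(n-p+1)^d\Delta^y(\tau_p^y)
    \ge p^dN_nI_{A,p}(\tau_p^y).
  \end{align}
  Hence for each $y$, one of the $p^d$ classes satisfies
  $|T|\Delta^y(\tau_T^y)\ge N_nI_{A,p}(\tau_p^y)$. Summing
  (\ref{Types}) over the classes, we find that the sum in
  (\ref{Moment}) lies between $1$ and $p^d(n^d+1)^bZ_n$.
\end{proof}

For Markov chains, the strict inequality $h_k^P>h^P$ for $k<M^P$
follows at once from the definitions. Its counterpart here is a
variational principle. The classical one \cite[Chapter 15]{Georgii11}
and extensions such as \cite{LammersTassy} concern a fixed system of
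conditional laws with some regularity. We need a version that allows
all such systems at once, chosen after seeing the data, and only
partially observed.
\begin{theorem}
  \label{theoVariational}
  Every stationary measure $R$ satisfies $h_k^R\ge h^R$. Equality
  holds if and only if $W^R(\CC_k)=1$.
\end{theorem}
\begin{proof}
  For each $x\in\XX^{K_n}$, choose an admissible $q_x$ attaining
  $F_k(x)$. Define a distribution on $\YY^{K_n}$ by
  $\nu_n(y):=R(x)q_x(y|x)$, where $x$ is layer $0$ of $y$. Then
  $\nu_n(y)\le R(x)2^{F_k(x)}\ell(y)$. For any real function $g$,
  Jensen's inequality gives
  \begin{align}
    \E_{\nu_n}g(Y)
    &\le\E_{\nu_n}\log\frac{\nu_n(Y)}{\ell(Y)}+\log\sum_y\ell(y)2^{g(y)}
      \nonumber\\
    &\le\E_RF_k(X_{K_n})-H(R_n)+\log\sum_y\ell(y)2^{g(y)}.
      \label{Jensen}
  \end{align}
  Taking $g=0$ and using $\log Z_n=o(n^d)$, we get $h_k^R\ge h^R$.

  Suppose that $h_k^R=h^R$, so that
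  $\E_RF_k(X_{K_n})-H(R_n)=o(n^d)$. Take
  $g(y)=N_nI_{A,p}(\tau_p^y)$ in (\ref{Jensen}). By (\ref{Moment}), we
  obtain $\E_{\nu_n}I_{A,p}(\tau_p^Y)\to 0$. Since $I_{A,p}$ is
  uniformly continuous, (\ref{Periodic}) gives also
  \begin{align}
    \lim_{n\to\infty}\E_{\nu_n}I_{A,p}(e(Y)_p)=0.
  \end{align}
  By compactness, the laws of the random measure $e(Y)$ under $\nu_n$
  converge along a subsequence to a law $W$ on stationary measures. We
  have $\int I_{A,p}(Q_p)\,W(dQ)=0$ for each of the countably many
  pairs $(A,p)$. Any finite set $B$ can be translated into some
  $K_p\times J$, and the information in (\ref{Markov}) is
  nondecreasing in $B$. Thus $W$-almost every $Q$ is Markov. On the
  other hand, the layer-$0$ marginal of $e(Y)$ is $e(X_{K_n})$, where
  $X_{K_n}$ has distribution $R_n$, and the law of $e(X_{K_n})$
  converges to $W^R$. So $W^R$ is the image of $W$ under the
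  continuous map that takes the marginal of layer $0$. Hence
  $W^R(\CC_k)=1$.

  Conversely, Theorem~\ref{theoSuper} gives $h_k^S\le h^S$ for
  $S\in\CC_k$. By (\ref{Hk}) and bounded convergence,
  $h_k^R=\int h_k^S\,W^R(dS)$. So $W^R(\CC_k)=1$ implies
  $h_k^R\le h^R$ by (\ref{Affine}).
\end{proof}

We turn to codes, using the terminology of \cite{Debowski20}. A
\emph{semi-distribution} is a function $\PI\ge 0$ on
$\bigcup_n\XX^{K_n}$ with total sum at most $1$. We write
$\HH:=-\log\PI$. It is \emph{universal} if for every stationary
ergodic $P$,
\begin{align}
  \label{Universal}
  \lim_{n\to\infty}\frac{\HH(X_{K_n})}{n^d}=h^P\text{ almost surely}.
\end{align}
An example for each $d$ is given in Section~\ref{secExponent}. For any
measure $P$, summing $P(x)$ over the patterns with $P(x)<\PI(x)$ gives
Barron's inequality \cite{Barron85}
\begin{align}
  \label{Barron}
  P\big(\HH(X_{K_n})<-\log P(X_{K_n})\big)\le
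  w_n:=\sum_{x\in\XX^{K_n}}\PI(x),\qquad\sum_nw_n\le 1.
\end{align}

\begin{definition}
  \label{defiOrder}
  Let $\PI$ be a universal semi-distribution, and let $m_n\to\infty$
  with $1\le m_n\le n$. Let $G_0,G_1,\dots$ be any functions such that
  for $x\in\XX^{K_n}$,
  \begin{align}
    \label{Score}
    \max_{m\le m_n}F_{k,m}(x)\le G_k(x)\le-\log\max_{P\in\CC_k}P(x).
  \end{align}
  The corresponding \emph{universal Markov order} is
  \begin{align}
    \MM(x):=\inf\{k\ge 0:G_k(x)\le\HH(x)\}.
  \end{align}
\end{definition}
By Theorem~\ref{theoSuper} and (\ref{Local}), we may take $G_k=F_k$ or
either end of (\ref{Score}). The upper end gives estimator
(\ref{Example}). The lower end needs only block frequencies and a
table of $F_k$ on cubes of side at most $m_n$, which may grow as
slowly as we wish.

Here is the main result.
\begin{theorem}
  \label{theoConsistency}
  For any dimension $d$, any sequence of models, any universal Markov
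  order $\MM$, and any stationary ergodic measure $P$ on
  $\XX^{\ZZ^d}$, we have
  \begin{align}
    \lim_{n\to\infty}\MM(X_{K_n})=M^P\text{ almost surely}.
  \end{align}
  Moreover, $P(\MM(X_{K_n})>M^P)\le w_n$ for every $n$.
\end{theorem}
\begin{proof}
  If $k=M^P$ is finite and $\MM(x)>k$, then
  $\HH(x)<G_k(x)\le-\log P(x)$. By (\ref{Barron}), this has
  probability at most $w_n$. By the Borel-Cantelli lemma, it almost
  surely happens for finitely many $n$ only.

  Now let $M^P$ be finite or infinite, and let $k<M^P$. Since $P$ is
  ergodic and $P\notin\CC_k$, Theorem~\ref{theoVariational} gives
  $h_k^P>h^P$. Choose $m$ with $\E_PF_k(X_{K_m})>m^dh^P$. By
  (\ref{Score}) and the ergodic theorem, almost surely
  \begin{align}
    \liminf_{n\to\infty}\frac{G_k(X_{K_n})}{n^d}
    \ge\lim_{n\to\infty}\frac{F_{k,m}(X_{K_n})}{n^d}
    =\frac{\E_PF_k(X_{K_m})}{m^d}>h^P.
  \end{align}
  In view of (\ref{Universal}), almost surely $\MM(X_{K_n})\ne k$ for
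  all large $n$. This holds for each $k<M^P$, which completes the
  proof.
\end{proof}

By the ergodic decomposition, if $P$ is merely stationary then
$\MM(X_{K_n})$ converges almost surely to the order of the ergodic
component being observed.

\section{Two upper bounds}
\label{secBounds}

In this section, the $r$-th model is the range-$r$ model. The first
bound compares $F_r$ with empirical conditional entropies. Let $\prec$
be the lexicographic order. For $x\in\XX^{K_n}$, $r<n$, and
$u\in K_{r+1}$, let $h_{r,u}(x)$ be the conditional entropy, under
$\tau_{r+1}^x$, of the symbol at $u$ given the symbols in
$V_u:=\{v\in K_{r+1}:v\prec u\}$.
\begin{theorem}
  \label{theoMesh}
  We have $F_r(x)\le(n-r)^dh_{r,u}(x)$.
\end{theorem}
\begin{proof}
  Put $T:=T_{n,r+1}$. Let $\pi$ be the conditional law of the symbol
  at $u$ given those in $V_u$ under $\tau_{r+1}^x$, extended
  arbitrarily to contexts that do not occur. Define
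  \begin{align}
    q(y):=\mathbf{1}\{y_s=x_s\text{ for all }s\in K_n\setminus(T+u)\}
    \prod_{t\in T}\pi(y_{u+t}|y_{V_u+t}).
  \end{align}
  This is a probability distribution, since the symbols in $T+u$ can
  be drawn in lexicographic order. Also
  $-\log q(x)=(n-r)^dh_{r,u}(x)$. It remains to check that $q$ is
  admissible.

  Let $\bar A\subset K_n$. Every cube $K_{r+1}+t$ that meets $A$ lies
  in $\bar A$, so it has $t\in T$. In particular $A\subset T+u$, and
  the indicator does not involve $y_A$. Let $\phi_A(y_{\bar A})$ be
  the product of the factors $\pi$ over the cubes that meet $A$. No
  other factor involves $y_A$, and $\phi_A$ is the same function for
  all translates of $A$. Hence (\ref{Admissible}) holds with
  $\gamma_A:=\phi_A/\sum_{y_A}\phi_A$, taken to be uniform when the
  denominator vanishes.
\end{proof}

We can now recover \cite[Theorem 4]{Debowski20}. Let $d=1$. A
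stationary finite-valued process is a Markov field of range $1$ if and
only if it is a Markov chain \cite[Theorem 4.1]{CHMMP14}. Applying
this to non-overlapping $k$-blocks shows that a field of range
$k\ge 1$ is a chain of order at most $k$. The converse and the case
$k=0$ are elementary. Hence (\ref{Order}) is the usual Markov order.
Next, $h_{k,k+1}(x)$ is the empirical entropy $h_k(x)$ in
(\ref{OneDim}). The function $G_k(x):=(n-k)h_k(x)$, taken as $0$ for
$k\ge n$, satisfies the left inequality of (\ref{Score}) by
Theorem~\ref{theoMesh} and because $F_k(x)=0$ for $k\ge n$. It
satisfies the right one because empirical transition probabilities
maximize the likelihood. So (\ref{OneDim}) is an instance of
Definition~\ref{defiOrder}.

The second bound limits the growth of the estimator. As in
\cite[Theorems 7 and 8]{Debowski20}, it comes from the chain rule.
\begin{theorem}
  \label{theoGrowth}
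  Suppose that $G_r\le F_r$ for all $r$. Then for every stationary
  ergodic $P$,
  \begin{align}
    \limsup_{n\to\infty}\frac{\MM(X_{K_n})^d}{\log n^d}\le\frac{1}{h^P}
    \text{ almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  For $r\ge n$, all distributions on $\XX^{K_n}$ are admissible, so
  $F_r(x)=0$ and $\MM(x)\le n$. Suppose that $r:=\MM(x)-1\ge 0$. We
  have $\sum_{u\in K_{r+1}}h_{r,u}(x)=H(\tau_{r+1}^x)\le\log n^d$.
  Applying Theorem~\ref{theoMesh} to the smallest summand gives
  \begin{align}
    \HH(x)<G_r(x)\le F_r(x)\le\frac{n^d\log n^d}{\MM(x)^d}.
  \end{align}
  The claim follows from (\ref{Universal}).
\end{proof}

\section{Block codes and error exponents}
\label{secExponent}

We return to an arbitrary sequence of models and ask how unlikely
underestimation is. Universality says nothing about atypical patterns,
so we need slightly more from the code. We call $\PI$
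\emph{block-efficient} if for each fixed $p$, uniformly in
$x\in\XX^{K_n}$,
\begin{align}
  \label{Block}
  \frac{\HH(x)}{n^d}\le\frac{H(\tau_p^x)}{p^d}+o(1).
\end{align}
Such a $\PI$ is universal. The upper bound in (\ref{Universal})
follows from the ergodic theorem. The lower bound follows from
(\ref{Barron}) and the Shannon-McMillan-Breiman theorem
\cite{OrnsteinWeiss83}, which states that
$-n^{-d}\log P(X_{K_n})\to h^P$ almost surely for ergodic $P$.

The usual two-part block code is block-efficient. It encodes $n$, $p$,
a residue class $T$ of $T_{n,p}$, the empirical distribution
$\tau_T^x$ of the blocks $x_{K_p+t}$, $t\in T$, the index of these
blocks in their type class, and the uncovered symbols. It uses the
best $p$ and $T$. For fixed $p$, the length is at most
$|T|H(\tau_T^x)+O(n^{d-1}+\log n)$. By concavity of entropy, some
class has $|T|H(\tau_T^x)\le n^dH(\tau_p^x)/p^d$. For $d=1$, the PPM
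semi-distribution is block-efficient too. Indeed, it satisfies
$\HH(x)\le nh_{p-1}(x)+O(\log n)$ \cite[Section 4]{Debowski20}, whereas
$h_{p-1}(x)\le H(\tau_p^x)/p+o(1)$ by (\ref{Periodic}) and the
stationarity of $e(x)$.

For the source, we use a one-sided form of the decoupling condition of
Pfister \cite{Pfister02}. A stationary $P$ is \emph{upper decoupled}
if there are numbers $0\le\delta_m\to 0$ such that for every finite
family of disjoint cubes $K_m+t$, $t\in T$, with union $\Lambda$,
\begin{align}
  \label{Decoupled}
  P(x_\Lambda)\le\prod_{t\in T}\Big[2^{\delta_mm^d}P(x_{K_m+t})\Big].
\end{align}
Suppose that $P$ is the law of layer $0$ under a Markov measure $Q$,
and that the least nonzero probability of a pattern $z$ on
$\partial(K_m\times J)$ is $2^{-o(m^d)}$. Then (\ref{Decoupled})
follows from the Markov property and the inequality
$Q(\,\cdot\,|z)\le Q(\,\cdot\,)/Q(z)$. This covers all strictly
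positive Markov fields and their images under memoryless channels,
whether or not there is a phase transition. For $d=1$, the same
argument with conditioning on the past covers all stationary
finite-state Markov and hidden Markov chains.

We first record the standard consequences of decoupling.
\begin{theorem}
  \label{theoDivergence}
  Let $P$ be upper decoupled. For any distribution $\mu$ on
  $\XX^{K_n}$ and $m\le n$,
  \begin{align}
    \label{KLBound}
    \frac{\KL(\mu\|P_n)}{(n-m+1)^d}\ge
    \frac{\KL(\E_\mu\tau_m^X\|P_m)}{m^d}-\delta_m.
  \end{align}
  For any stationary $R$, the limit
  $\kappa(R\|P):=\lim_n\KL(R_n\|P_n)/n^d$ exists in $[0,\infty]$, and
  \begin{align}
    \label{KLComponents}
    \kappa(R\|P)\ge\int\kappa(S\|P)\,W^R(dS).
  \end{align}
\end{theorem}
\begin{proof}
  Let $\mu^t$ be the marginal of $\mu$ on $K_m+t$, and let $T$ be a
  residue class of $T_{n,m}$. Restricting both distributions to the
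  cubes of $T$ does not increase their divergence. Subadditivity of
  entropy and (\ref{Decoupled}) then give
  \begin{align}
    \KL(\mu\|P_n)\ge\sum_{t\in T}\big[\KL(\mu^t\|P_m)-\delta_mm^d\big].
  \end{align}
  Averaging over the classes and using convexity proves
  (\ref{KLBound}). For $\mu=R_n$, it follows that
  $\liminf_n\KL(R_n\|P_n)/n^d\ge\KL(R_m\|P_m)/m^d-\delta_m$ for all
  $m$, so the limit exists. Finally,
  \begin{align}
    \KL(R_n\|P_n)=\int\KL(S_n\|P_n)\,W^R(dS)
    -\Big[H(R_n)-\int H(S_n)\,W^R(dS)\Big].
  \end{align}
  The bracket is $o(n^d)$ by (\ref{Affine}), so Fatou's lemma gives
  (\ref{KLComponents}).
\end{proof}

We can now identify the exponent. The converse part below is the
familiar argument of Stein's lemma, used for chains in
\cite{FLN96,GassiatBoucheron03}. The direct part comes from
Theorem~\ref{theoVariational}, applied to a measure that need not be
ergodic.
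\begin{theorem}
  \label{theoExponent}
  Let $P$ be upper decoupled, let $k\ge 0$, and put
  \begin{align}
    \label{Ek}
    \mathcal{E}_k(P):=\inf\{\kappa(S\|P):
    S\text{ stationary ergodic},\ M^S\le k\}.
  \end{align}
  Every estimator $\MM'$ that is consistent in probability for all
  stationary ergodic measures of order at most $k$ satisfies
  \begin{align}
    \label{Converse}
    \limsup_{n\to\infty}\frac{-\log P(\MM'(X_{K_n})\le k)}{n^d}
    \le\mathcal{E}_k(P).
  \end{align}
  Every universal Markov order $\MM$ based on a block-efficient $\PI$
  satisfies
  \begin{align}
    \label{Direct}
    \lim_{n\to\infty}\frac{-\log P(\MM(X_{K_n})\le k)}{n^d}
    =\mathcal{E}_k(P).
  \end{align}
\end{theorem}
\begin{proof}
  Let $S$ be ergodic with $M^S\le k$, so that
  $a_n:=S(\MM'(X_{K_n})\le k)\to 1$. The data-processing inequality
  gives
  \begin{align}
    \KL(S_n\|P_n)\ge-a_n\log P(\MM'(X_{K_n})\le k)-1,
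  \end{align}
  which proves (\ref{Converse}). By Theorem~\ref{theoConsistency},
  this bound applies to $\MM$ as well.

  The event $\MM(X_{K_n})\le k$ is the union of the events
  $E_n^j:=\{G_j(X_{K_n})\le\HH(X_{K_n})\}$ over $j\le k$. So it
  suffices to show, for each $j\le k$, that
  \begin{align}
    c_j:=\liminf_{n\to\infty}\frac{-\log P(E_n^j)}{n^d}\ge\mathcal{E}_k(P).
  \end{align}
  We may assume $c_j<\infty$. Pass to a subsequence that attains
  $c_j$, and let $\mu_n$ be $P_n$ conditioned on $E_n^j$. Along a
  further subsequence, the stationary measures $\E_{\mu_n}e(X)$
  converge to a stationary measure $R$. By (\ref{Periodic}),
  $\E_{\mu_n}\tau_m^X\to R_m$ for each $m$.

  Fix $m$ and $p$. By (\ref{Score}) and (\ref{Block}), for large $n$
  and uniformly on $E_n^j$,
  \begin{align}
    \frac{(n-m+1)^d}{n^dm^d}\sum_z\tau_m^x(z)F_j(z)
    \le\frac{G_j(x)}{n^d}\le\frac{\HH(x)}{n^d}
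    \le\frac{H(\tau_p^x)}{p^d}+o(1).
  \end{align}
  Average over $\mu_n$, use concavity of entropy, and let
  $n\to\infty$. We get $\E_RF_j(X_{K_m})/m^d\le H(R_p)/p^d$ for all
  $m$ and $p$, whence $h_j^R\le h^R$. By
  Theorem~\ref{theoVariational}, $W^R(\CC_j)=1$.

  Finally, $-\log P(E_n^j)=\KL(\mu_n\|P_n)$. Inequality
  (\ref{KLBound}) and lower semicontinuity of the divergence give
  $c_j\ge\KL(R_m\|P_m)/m^d-\delta_m$ for every $m$. Hence by
  (\ref{KLComponents}),
  \begin{align}
    \label{Last}
    c_j\ge\kappa(R\|P)\ge\int\kappa(S\|P)\,W^R(dS)\ge\mathcal{E}_k(P),
  \end{align}
  since $W^R$-almost every $S$ is ergodic and has $M^S\le j\le k$.
\end{proof}

Since $\min_{j\le k}c_j=\mathcal{E}_k(P)$, inequality (\ref{Last})
also shows that the infimum in (\ref{Ek}) is attained. Thus the
exponent is positive unless some ergodic field of order at most $k$
has zero divergence rate from $P$. Consider, for example, the range
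models, a strictly positive Markov field $P$, and $k<M^P$. By the
classical variational principle \cite[Chapter 15]{Georgii11}, a
stationary field with zero divergence rate from $P$ has the same
conditional laws as $P$, and hence the same range. So in this case the
probability of underestimation decays exponentially in the number of
observed sites, also in the presence of a phase transition.

\begin{thebibliography}{99}

\bibitem{Barron85} A.~R. Barron, ``Logically smooth density
  estimation,'' Ph.D. dissertation, Stanford University, 1985.

\bibitem{Besag74} J.~Besag, ``Spatial interaction and the statistical
  analysis of lattice systems,'' \emph{J. Roy. Statist. Soc. B},
  vol.~36, pp. 192--236, 1974.

\bibitem{CHMMP14} N.~Chandgotia, G.~Han, B.~Marcus, T.~Meyerovitch,
  and R.~Pavlov, ``One-dimensional Markov random fields, Markov chains
  and topological Markov fields,'' \emph{Proc. Amer. Math. Soc.},
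  vol.~142, pp. 227--242, 2014.

\bibitem{ChandgotiaMeyerovitch16} N.~Chandgotia and T.~Meyerovitch,
  ``Markov random fields, Markov cocycles and the 3-colored
  chessboard,'' \emph{Israel J. Math.}, vol.~215, pp. 909--964, 2016.

\bibitem{CometsGidas92} F.~Comets and B.~Gidas, ``Parameter estimation
  for Gibbs distributions from partially observed data,'' \emph{Ann.
    Appl. Probab.}, vol.~2, pp. 142--170, 1992.

\bibitem{CsiszarShields00} I.~Csisz\'ar and P.~C. Shields, ``The
  consistency of the BIC Markov order estimator,'' \emph{Ann.
    Statist.}, vol.~28, pp. 1601--1619, 2000.

\bibitem{CsiszarTalata06} I.~Csisz\'ar and Z.~Talata, ``Consistent
  estimation of the basic neighborhood of Markov random fields,''
  \emph{Ann. Statist.}, vol.~34, pp. 123--145, 2006.

\bibitem{Debowski20} {\L}.~D\k{e}bowski, ``On a class of Markov order
  estimators based on PPM and other universal codes,''
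  arXiv:2003.04754, 2020.

\bibitem{Debowski21} {\L}.~D\k{e}bowski, ``A refutation of
  finite-state language models through Zipf's law for factual
  knowledge,'' \emph{Entropy}, vol.~23, 1148, 2021.

\bibitem{FLN96} L.~Finesso, C.-C. Liu, and P.~Narayan, ``The optimal
  error exponent for Markov order estimation,'' \emph{IEEE Trans.
    Inform. Theory}, vol.~42, pp. 1488--1497, 1996.

\bibitem{FuhPang} C.-D. Fuh and T.~Pang, ``Bayesian information
  criterion for general hidden Markov models: Consistency and optimal
  error exponents,'' arXiv:2612.43516.

\bibitem{GassiatBoucheron03} E.~Gassiat and S.~Boucheron, ``Optimal
  error exponents in hidden Markov models order estimation,''
  \emph{IEEE Trans. Inform. Theory}, vol.~49, pp. 964--980, 2003.

\bibitem{Georgii11} H.-O. Georgii, \emph{Gibbs Measures and Phase
    Transitions}, 2nd ed. De Gruyter, 2011.

\bibitem{JiSeymour96} C.~Ji and L.~Seymour, ``A consistent model
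  selection procedure for Markov random fields based on penalized
  pseudolikelihood,'' \emph{Ann. Appl. Probab.}, vol.~6, pp. 423--443,
  1996.

\bibitem{Kieffer93} J.~C. Kieffer, ``Strongly consistent code-based
  identification and order estimation for constrained finite-state
  model classes,'' \emph{IEEE Trans. Inform. Theory}, vol.~39,
  pp. 893--902, 1993.

\bibitem{LammersTassy} P.~Lammers and M.~Tassy, ``Variational
  principle for weakly dependent random fields,'' arXiv:1907.05414,
  2019.

\bibitem{LocherbachOrlandi} E.~L\"ocherbach and E.~Orlandi,
  ``Neighborhood radius estimation in variable-neighborhood random
  fields,'' arXiv:1002.4850, 2010.

\bibitem{MGZ89} N.~Merhav, M.~Gutman, and J.~Ziv, ``On the estimation
  of the order of a Markov chain and universal data compression,''
  \emph{IEEE Trans. Inform. Theory}, vol.~35, pp. 1014--1019, 1989.

\bibitem{MorvaiWeiss05} G.~Morvai and B.~Weiss, ``Order estimation of
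  Markov chains,'' \emph{IEEE Trans. Inform. Theory}, vol.~51,
  pp. 1496--1497, 2005.

\bibitem{OrnsteinWeiss83} D.~Ornstein and B.~Weiss, ``The
  Shannon-McMillan-Breiman theorem for a class of amenable groups,''
  \emph{Israel J. Math.}, vol.~44, pp. 53--60, 1983.

\bibitem{Pfister02} C.-E. Pfister, ``Thermodynamical aspects of
  classical lattice systems,'' in \emph{In and Out of Equilibrium}.
  Birkh\"auser, 2002, pp. 393--472.

\bibitem{RyabkoAstola06} B.~Ryabko and J.~Astola, ``Universal codes as
  a basis for time series testing,'' \emph{Statist. Methodol.},
  vol.~3, pp. 375--397, 2006.

\bibitem{Ryabko19} D.~Ryabko, \emph{Asymptotic Nonparametric
    Statistical Analysis of Stationary Time Series}. Springer, 2019;
  arXiv:1904.00173.

\bibitem{Shtarkov87} Y.~M. Shtarkov, ``Universal sequential coding of
  single messages,'' \emph{Probl. Inform. Transm.}, vol.~23, no.~3,
  1987.

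\bibitem{StoehrMarinPudlo16} J.~Stoehr, J.-M. Marin, and P.~Pudlo,
  ``Hidden Gibbs random fields model selection using Block Likelihood
  Information Criterion,'' arXiv:1602.02606, 2016.

\bibitem{Tarski51} A.~Tarski, \emph{A Decision Method for Elementary
    Algebra and Geometry}. University of California Press, 1951.

\bibitem{ZivMerhav92} J.~Ziv and N.~Merhav, ``Estimating the number of
  states of a finite-state source,'' \emph{IEEE Trans. Inform.
    Theory}, vol.~38, pp. 61--65, 1992.

\end{thebibliography}

\end{document}
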